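# A Few Samples Can Carry the Spectrum: Large-Batch Collapse at the Optimum of Polynomial Whitening Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

IterNorm with trace loss (INTL) is a self-supervised method whose guarantee against collapse was proved with the alignment term left out. We analyze the complete objective at batch size $m$. We assume unrestricted encoders, embedding dimension larger than $m$, and non-atomic augmented data with a spectral gap. Under the published hyperparameter rule, every global minimizer collapses to a single direction as $m\to\infty$. If the augmentation operator is also compact, we find the fraction of the data that escapes, including its leading constant, which does not depend on the data.

We then determine how far polynomial methods can improve on INTL in this setting. With a trace loss of fixed weight, a polynomial spectral transformation whose output eigenvalues are at most one needs degree of order $m^{1/4}$ to avoid complete collapse. A Chebyshev iteration attains this order at the same cost per step as IterNorm. For arbitrary polynomial penalties of bounded range on the trace-normalized covariance, the optimal degree is of order $m^{1/3}$, the exponent of the quantum collision problem.

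## 1 Introduction

Self-supervised learning (SSL) with joint embeddings trains an encoder so that two views of an image receive similar outputs. A constant encoder does this perfectly, so every method needs some protection against *collapse*. Whitening losses obtain it by controlling the spectrum of each mini-batch (Ermolov et al., 2021; Weng et al., 2022).

Weng et al. (2024) generalize whitening to *spectral transformations* (ST) and propose INTL. This method runs $T$ steps of IterNorm (Huang et al., 2019) and adds a trace loss with weight $\beta$. Their Theorem 2 shows that the trace loss is minimized at equal eigenvalues for every $T\ge1$, provided the encoder is expressive enough. A footnote asserts that the alignment term can be left out of this analysis. If so, one polynomial of degree three would prevent collapse at every batch size.

The two terms, however, weight the samples differently. Alignment is computed on unit vectors, so all samples count equally. The spectrum weights each sample by its squared norm. An encoder can therefore let a few long vectors supply the spectrum and send everything else to one direction. This leads to two questions. When is such an encoder optimal? How much better can another polynomial do?

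We measure collapse by the variance $V\in[0,1]$ of the normalized output. Our results concern global minimizers and near-minimizers of the expected loss over all measurable encoders. They assume embedding dimension $d>m$ and non-atomic views with a spectral gap. Our contributions are as follows.

- **The collapse law of INTL.** For fixed $T$ and the published rule $\beta=0.01(\log_2m-3)$, we show that $V$ has order $(9/4)^T\sqrt{\beta/m}$ as $m\to\infty$, and so tends to zero. For a compact augmentation operator we find the leading constant and describe the minimizers.
- **The best transformation for the trace loss.** Every polynomial ST of degree $n$ with output eigenvalues at most one has $V=O(n^2\sqrt{\beta/m})$, provided $\beta n^4\ge1$. At fixed $\beta$, a Chebyshev iteration avoids complete collapse at the least possible order of degree.
- **The best polynomial penalty.** Every penalty of degree $n$ in the trace-normalized covariance, with values in $[0,B]$ and $B\ge1$, has $V=O(\sqrt{Bn^3/m})$. For $n\ge5$ and large $m$, we construct a penalty with $V=\Omega(\min\{1,\sqrt{Bn^3/m}\})$.

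The constants in the upper bounds depend only on the spectral gap.

## 2 Related Work

**Whitening loss.** Weng et al. (2022) show that hard whitening only requires a full-rank embedding. They also introduce channel whitening, on which the implementation of INTL is based. The closest result to ours is Theorem 2 of Weng et al. (2024). It concerns the trace loss alone, and we show that its conclusion does not extend to the training objective.

**Collapse at the optimum.** Jing et al. (2022) and Ziyin et al. (2023) analyze dimensional collapse in linear models. We allow arbitrary encoders and describe the data by its augmentation operator, following HaoChen et al. (2021). Balestriero & LeCun (2025) note that finitely many moments do not determine the embedding distribution. Xu (2026) and Chen (2026) construct data on which all minimizers of Gaussian-regularized objectives keep a nuisance variable or lose a task. Draganov et al. (2024) study how embedding norms affect the cosine loss, and Das & Chaudhari (2026) show that alignment couples norms to directions. Our bounds hold for every non-atomic distribution with a gap and cover whole classes of losses. We know of no earlier degree lower bound for avoiding collapse.

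**Polynomial methods.** Amsel et al. (2025) and Grishina et al. (2025) optimize Newton–Schulz iterations to approximate the polar factor. Our criterion is different, and the classical triple-angle iteration that meets it does not converge to whitening.

We borrow three ideas. Replacing a spectrum by a random sample from it is Maurey's empirical method (Pisier, 1981). The cubic bound uses the interpolation lemma behind Zhandry's (2012) small-range distributions, in the tradition of the collision lower bound of Aaronson & Shi (2004). The matching penalty is modelled on the collision algorithm of Brassard et al. (1998).

## 3 Collapse of IterNorm with Trace Loss

### 3.1 Preliminary and Notation

**Data.** Two views $\mathbf x,\mathbf x'$ are conditionally independent and identically distributed given a random image. Let $\pi$ be their common law, and define the *augmentation operator* on $L^2(\pi)$ by $K\phi(\mathbf x)=\mathbb E[\phi(\mathbf x')\mid\mathbf x]$. It is self-adjoint and positive semidefinite. We assume throughout that $\pi$ is non-atomic and that, for some *spectral gap* $\gamma\in(0,1]$,

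$$\langle\phi,K\phi\rangle\le(1-\gamma)\|\phi\|^2\qquad\text{whenever }\mathbb E\phi=0 .$$

For example, a finite image set satisfies these assumptions if the augmentation ends by adding Gaussian noise. In that case $K$ has finite rank and is therefore compact.

**Spectral transformation.** An encoder is any measurable map $F$ into $\mathbb R^d\setminus\{0\}$. Except in Proposition 4, we assume $d>m$, as in the main benchmarks of INTL. A batch consists of $m$ independent pairs of views. For the first views, put

$$Z=[F(\mathbf x_1),\dots,F(\mathbf x_m)],\qquad Y=[y_1,\dots,y_m]=Z/\|Z\|_F,\qquad \Sigma=YY^\top .$$

The eigenvalues $\lambda_j$ of $\Sigma$ sum to one. A polynomial $g$ defines the outputs $\hat y_i=g(\Sigma)y_i$, which satisfy

$$\sum_i\hat y_i\hat y_i^\top=h(\Sigma),\qquad h(\lambda)=\lambda g(\lambda)^2 .$$

The *degree* of the ST is $\deg h$. The normalized output is $u_i=\hat y_i/|\hat y_i|$, with $u_i=y_i/|y_i|$ if $\hat y_i=0$. Primes refer to the second views.

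**Objective.** Given a penalty $P$, we study

$$\mathcal L(F)=A+\mathbb E\,P(Y),\qquad A=\mathbb E\,\frac1m\sum_i|u_i-u_i'|^2 . \tag{1}$$

The trace loss, counted once for each view, is

$$P(Y)=2\beta\sum_{i=1}^m\big(1-|\hat y_i|^2\big)^2 . \tag{2}$$

When $g$ is IterNorm, (1) and (2) give the expectation of the loss implemented by Weng et al. (2024, Appendix C). This follows from $Yg(Y^\top Y)=g(\Sigma)Y$. Channel whitening also subtracts from each embedding the mean of its coordinates. We absorb this fixed projection into $F$ and let $d$ be the dimension of its range.

**Feature collapse.** We call $F$ a *near-minimizer* if $\mathcal L(F)\le\inf\mathcal L+m^{-1/2}$. Near-minimizers always exist, and they include all global minimizers. Define

$$V=\mathbb E|u_1-\mathbb Eu_1|^2 .$$

Outputs with mean zero have $V=1$. *Complete collapse* means $V\to0$.

### 3.2 Sparse Encoders

**Definition 1 (Sparse encoder).** Let $c,e_1,\dots,e_m$ be orthonormal, let $p$ be a probability vector on $\{1,\dots,m\}$, and let $\epsilon\in(0,1]$ and $\eta>0$. A sparse encoder takes the value $\eta c$ with probability $1-\epsilon$ and the value $e_j$ with probability $\epsilon p_j$. The views sent to some $e_j$ are its *outliers*.

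Such encoders exist because $\pi$ is non-atomic and $d>m$. As $\eta\to0$, a batch with $k\ge1$ outliers tends, up to the order of its columns, to

$$Y_k=k^{-1/2}[\xi_1,\dots,\xi_k,0,\dots,0],$$

where the $\xi_i$ are independent and equal $e_j$ with probability $p_j$.

**Proposition 1.** *Let $g$ be a polynomial, and let $P$ be continuous and invariant under permutations of the columns. Suppose that for some $P_0$, some $\kappa\ge1$, and some choice of $(e_j)$ and $p$,*

$$P_0\le P\le P_0+\kappa,\qquad \mathbb EP(Y_k)\le P_0+\kappa/k\quad(1\le k\le m). \tag{3}$$

*(i) Every near-minimizer has $V\le\frac7\gamma\sqrt{\kappa/m}$.*

*(ii) Suppose also that there are $\theta,r>0$ such that, for every batch and every unit vector $c$,*

$$P(Y)-P_0\ge\frac{\theta\kappa}{r+\sigma},\qquad\text{where }\ \sigma=\sum_is_i,\quad s_i=1-\langle u_i,c\rangle^2 . \tag{4}$$

*Then every near-minimizer has $V\ge\frac\theta{14}\min\{1,\sqrt{\kappa/m}\}-\frac rm$.*

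The proof is in Appendix A.1.

**Intuitive explanation.** An encoder with $k$ outliers per batch pays about $k/m$ in alignment and $\kappa/k$ in penalty. These costs balance at $k=\sqrt{\kappa m}$. Comparing methods thus amounts to asking how large they can make $\kappa$.

### 3.3 Theoretical Analysis

We treat two iterations together. Both start from $g_0=1$ and have degree $3^T$ after $T$ steps:

$$\text{IterNorm:}\quad g_k=\tfrac32g_{k-1}-\tfrac12\lambda g_{k-1}^3,\qquad\qquad\text{Chebyshev:}\quad g_k=3g_{k-1}-4\lambda g_{k-1}^3 .$$

Put $\rho=9/4$ for IterNorm and $\rho=9$ for Chebyshev, and define

$$a=\rho^T,\qquad b=\tfrac8{27}a^2\sum_{j=0}^{T-1}\rho^{-j}\le a^2 .$$

**Proposition 2.** *For either iteration, $T\ge1$ and $\lambda\in[0,1]$,*

$$0\le h(\lambda)\le\min\{1,a\lambda\},\qquad \tfrac14a\lambda\,h(\lambda)\le a\lambda-h(\lambda)\le b\lambda^2 .$$

*Moreover, $a\lambda-h(\lambda)=b\lambda^2+O_T(\lambda^3)$.*

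The proof is in Appendix A.2. These estimates let us apply both parts of Proposition 1.

**Theorem 1.** *Use $T\ge1$ steps of either iteration with the trace loss (2), and let $\beta a^2\ge1$. Under the assumptions of Section 3.1, every near-minimizer satisfies*

$$\frac1{280}\min\Big\{1,\;a\sqrt{\frac\beta m}\Big\}-\frac am\ \le\ V\ \le\ \frac{23}\gamma\,a\sqrt{\frac\beta m}.$$

The proof is in Appendix B.1. For fixed $T$ and fixed data, the weight $\beta$ must grow linearly in $m$ to avoid complete collapse, and linear growth suffices. The published rule grows only logarithmically. In that regime we can describe the embedding itself.

**Theorem 2.** *Fix $T\ge1$ and a data distribution as in Section 3.1 with $K$ compact. Use IterNorm with the trace loss (2). Let $m\to\infty$ with $d>m$, $\beta\to\infty$ and $\beta/m\to0$. Put*

$$\omega=a^2+2b=\frac{31a^2-16a}{15},\qquad \epsilon=\sqrt{\frac{\beta\omega}{2m}} .$$

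*For every sequence of near-minimizers $F$, write $v=F/|F|$. There are unit vectors $c$ and sets of views $\Omega$ with the following properties.*

1. *$\pi(\Omega)=(1+o(1))\epsilon$, and $|\langle v,c\rangle|=o(1)$ uniformly on $\Omega$.*
2. *$\mathbb E\big[|v-c|^2\mathbf 1_{\Omega^c}\big]=o(\epsilon)$ and $V=(2+o(1))\epsilon$.*
3. *With probability tending to one, a batch has $(1+o(1))\epsilon m$ samples in $\Omega$, and they carry all but $o(1)$ of the trace of $\Sigma$.*

The proof is in Appendix B.2. The published choices $T=4$ and $\beta=0.01(\log_2m-3)$ give

$$\epsilon\approx2.58\sqrt{(\log_2m-3)/m},$$

whatever the data distribution. Outside $\Omega$, the embedding collapses to one direction. The spectrum concentrates on $o(m)$ of the $m$ available eigenvalues, so it is far from an equal-eigenvalue spectrum.

## 4 Polynomial Methods beyond IterNorm

### 4.1 Spectral Transformations with Trace Loss

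The trace loss was motivated by the fact that IterNorm never produces an eigenvalue above one. We first consider all polynomial transformations with this property.

**Theorem 3.** *Use the trace loss (2) with any polynomial ST of degree at most $n$ such that $h\le1$ on $[0,1]$, and let $\beta n^4\ge1$. Under the assumptions of Section 3.1, every near-minimizer satisfies*

$$V\le\frac{18}\gamma\,n^2\sqrt{\frac\beta m}.$$

The proof is in Appendix B.3. The Chebyshev iteration has $a=n^2$, so Theorem 1 shows that the factor $n^2$ is optimal.

For fixed $\beta$ and fixed data, the least number of steps that keeps $V$ bounded away from zero is $\frac12\log_{9/4}m+O(1)$ for IterNorm. For Chebyshev it is $\frac12\log_9m+O(1)$, which is asymptotically smaller by a factor of about $2.71$. No other sequence of cubic steps with $h\le1$ improves this count by more than an additive constant.

### 4.2 Arbitrary Polynomial Penalties

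We next replace the trace loss by an arbitrary polynomial in the entries of $\Sigma$. We must fix its range, because rescaling a penalty changes its strength without changing its degree. The bound uses the following lemma, which is due to Zhandry (2012) up to the constant. Appendix A.3 gives a short proof.

**Proposition 3.** *Let $f$ be a real polynomial of degree at most $n$ with $|f(1/k)-f(0)|\le B$ for all integers $k\ge1$. Then $|f(1/k)-f(0)|\le4Bn^3/k$ for all such $k$.*

**Theorem 4.** *Let $B\ge1$, and make the assumptions of Section 3.1.*

*(i) Let $P(Y)=R(\Sigma)$, where $R$ is a polynomial of degree at most $n$, with $n\ge1$. Suppose that $0\le R\le B$ on the positive semidefinite matrices of trace one and rank at most $m$. For every polynomial ST, every near-minimizer satisfies*

$$V\le\frac{14}\gamma\sqrt{\frac{Bn^3}m}.$$

*(ii) There are absolute constants $c_0,m_0>0$ with the following property. For $n\ge5$ and $m\ge m_0$ there is such a penalty $R$, independent of the data, for which every near-minimizer with $g=1$ satisfies*

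$$V\ge c_0\min\Big\{1,\sqrt{\frac{Bn^3}m}\Big\}.$$

The proof is in Appendix B.4. The penalty in (ii) is explicit. Let $t=3^T$, let $g_T$ be the Chebyshev iterate, and put $q=1-g_T^2/t^2$. Then

$$R(\Sigma)=B\sum_{j_1,\dots,j_t}\lambda_{j_1}\cdots\lambda_{j_t}\;q\Big(\sum_{j\in\{j_1,\dots,j_t\}}\lambda_j\Big), \tag{5}$$

where the inner sum counts each distinct index once.

**Connection to the collision problem.** Formula (5) treats the spectrum as a probability distribution and draws a table of $t$ indices from it. On a flat spectrum of rank $k\ge t^3$, the table has mass about $t/k$. The polynomial $q$ amplifies this mass by a factor of order $t^2$, as Grover search does in the algorithm of Brassard et al. (1998). A penalty of degree $O(t)$ therefore responds to ranks as large as $t^3$.

Table 1 compares the three methods. For either iteration the trace loss varies by at most $4\beta a$, so we take $\beta=1/a$ in the last column.

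**Table 1.** Order of the least degree that keeps $V$ bounded away from zero, for fixed data. Decimal exponents are rounded.

| Method | Fixed $\beta$ | Bounded range |
|---|---|---|
| IterNorm with trace loss | $m^{0.677}$ | $m^{1.355}$ |
| Chebyshev with trace loss | $m^{1/4}$ (optimal by Theorem 3) | $m^{1/2}$ |
| Penalty (5) | not applicable | $m^{1/3}$ (optimal by Theorem 4) |

**Connection to hard whitening.** The main text of Weng et al. (2024) is phrased for batch whitening, where $d\le m$ and the batch mean is subtracted. With normalized alignment, a qualitative form of our result holds there too.

**Proposition 4.** *Fix $d$ and a data distribution as in Section 3.1. Subtract the batch mean from the columns of $Z$ before forming $Y$. Admit all encoders for which $Y$ almost surely has rank $d$ and nonzero columns. Fix a positive continuous function $g$ on $(0,1]$ and a continuous penalty $R(\Sigma)$ on the trace-one positive semidefinite matrices that is minimized at $I/d$. Then near-minimizers of (1) have $V\to0$ as $m\to\infty$.*

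The proof is in Appendix A.4. The proposition covers the batch form of INTL at fixed $\beta$. It also covers exact whitening, where $g(\lambda)=\lambda^{-1/2}$ and $R=0$.

## 5 Conclusion

The alignment term cannot be dropped from the analysis of INTL. With unrestricted encoders and non-atomic data with a spectral gap, its optimum collapses at large batch size under the published hyperparameters. We found the rate of this collapse and the optimal degree needed to avoid it in two classes of polynomial methods.

These results concern the optimum of the loss, and they do not predict what gradient descent finds with a given network. The explicit constants are not informative at the batch sizes reported for INTL, so there is no conflict with its empirical performance. A lower bound on $V$ rules out complete collapse but does not imply useful features. Normalizing each embedding before the transformation excludes sparse encoders, and our bounds do not cover that design. The degree bounds also do not cover non-polynomial penalties, such as the logarithmic one of Skean et al. (2024).

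## A Proofs of Propositions

### A.1 Proof of Proposition 1

**Alignment controls variance.** The conditional expectation from one batch of views to the other is $K^{\otimes m}$. Split each tensor factor into the constants and their orthogonal complement. This shows that $K^{\otimes m}$ has norm at most $1-\gamma$ on functions of mean zero (Witsenhausen, 1975). By exchangeability, $A=\mathbb E|u_1-u_1'|^2$. Applying the norm bound to each coordinate of $u_1-\mathbb Eu_1$ gives

$$A\ge2\gamma V. \tag{6}$$

**The loss of a sparse encoder.** Take the sparse encoder with the given $(e_j)$ and $p$. If a batch contains an outlier, then $c$ is an eigenvector of $\Sigma$ with eigenvalue at most $m\eta^2$. This eigenvalue is positive if sample 1 is not an outlier. For small $\eta$, the sign of $g$ is constant on $(0,m\eta^2]$.

Hence $u_1=u_1'$ unless sample 1 is an outlier in some view, or one of the two batches has no outlier. It follows that

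$$A\le4\big(2\epsilon+2e^{-m\epsilon}\big)\le8\epsilon+\frac3{m\epsilon}.$$

The number $k$ of outliers is binomial, so

$$\mathbb E\frac1{\max\{k,1\}}\le\mathbb E\frac2{k+1}\le\frac2{m\epsilon}.$$

Let $\eta\to0$ and use (3), whose first part handles $k=0$. Since $\kappa\ge1$, we obtain

$$\inf\mathcal L\le P_0+8\epsilon+\frac{5\kappa}{m\epsilon}.$$

Choose $\epsilon=\min\{1,\sqrt{\kappa/m}\}$. Every near-minimizer then satisfies

$$A+\mathbb E(P-P_0)\le14\max\{\sqrt{\kappa/m},\ \kappa/m\}. \tag{7}$$

**Part (i).** If $\kappa\le m$, combine (6) and (7). Otherwise the claim follows from $V\le1$.

**Part (ii).** Choose a unit vector $c$ whose span contains $\mathbb Eu_1$. Then $s_i$ is the squared distance from $u_i$ to this span, so $s_i\le|u_i-\mathbb Eu_1|^2$ and $\mathbb E\sigma\le mV$. By (4) and Jensen's inequality,

$$\mathbb E(P-P_0)\ge\frac{\theta\kappa}{r+mV}.$$

Comparison with (7) gives $r+mV\ge\frac\theta{14}\min\{\sqrt{\kappa m},m\}$. ∎

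### A.2 Proof of Proposition 2

Put $h_k=\lambda g_k^2$. Both iterations take the form

$$h_0=\lambda,\qquad h_k=\psi(\rho h_{k-1}),\qquad\psi(z)=z\big(1-\tfrac4{27}z\big)^2 .$$

The critical points of $\psi$ are $9/4$ and $27/4$, with values $1$ and $0$. Also $\psi(0)=0$ and $\psi(9)=1$. So $\psi$ maps $[0,9]$ into $[0,1]$, and $0\le h_k\le1$ by induction.

For $z\in[0,9]$ we have

$$z-\tfrac8{27}z^2\le\psi(z)\le\frac z{1+\frac8{27}z}.$$

The first inequality drops a nonnegative cubic term. The second is $(1-s)^2(1+2s)=1-s^2(3-2s)\le1$ for $s=4z/27\le4/3$.

The upper bound gives $h_k\le\rho^k\lambda$ for all $k$. Applying it once more at the last step gives $h\le a\lambda/(1+\frac8{27}a\lambda)$. Therefore $a\lambda-h\ge\frac14a\lambda h$.

The lower bound gives

$$\rho^k\lambda-h_k\le\rho\,(\rho^{k-1}\lambda-h_{k-1})+\tfrac8{27}\rho^{2k}\lambda^2,$$

with equality up to $O_k(\lambda^3)$. Unrolling this recursion proves the remaining claims. ∎

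### A.3 Proof of Proposition 3

We may assume $f(0)=0$, $B=1$ and $k\ge n^3$. Define integers by $r_n=1$ and $r_j=\lceil(j+1)^2r_{j+1}/j^2\rceil$ for $1\le j<n$. Then $j^2r_j$ is nonincreasing in $j$, and

$$j^2r_j\le\sum_{i=j}^ni^2\le n^3 .$$

The nodes $z_j=1/r_j$ are distinct and at least $1/k$. Because $z_j/j^2$ is nondecreasing, they satisfy $|1-z_j/z_i|\ge|1-j^2/i^2|$.

Apply Lagrange interpolation at these nodes to $f(z)/z$, which has degree at most $n-1$. At $z=1/k$ we get

$$k\,|f(1/k)|\le\sum_jr_j\prod_{i\ne j}\frac{z_i}{|z_i-z_j|}\le\sum_j\frac{n^3}{j^2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}.$$

The last product equals $2(n!)^2/((n-j)!\,(n+j)!)$, which is at most $2$. The sum is therefore at most $\pi^2n^3/3<4n^3$, where $\pi$ here denotes the usual constant. ∎

### A.4 Proof of Proposition 4

Put $\epsilon=m^{-1/2}$, and let $e_1,\dots,e_d$ be the standard basis. Let $F_0$ equal each $e_j$ with probability $\epsilon/d$, and zero otherwise. Set $F=F_0+\zeta/m$, where $\zeta$ is a function of the view that is uniformly distributed in the unit ball. The law of $F$ has a density, so $F$ is admissible for $m>d$.

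Since $m\epsilon\to\infty$, the batch mean $\bar z$ and the covariance satisfy $\bar z/\epsilon\to\mathbf 1/d$ and $\Sigma\to I/d$ in probability. With probability tending to one, $|F(\mathbf x_1)|\le1/m=o(\epsilon)$. Hence $u_1\to-\mathbf 1/\sqrt d$ in probability, and the same holds for $u_1'$.

It follows that $\mathcal L(F)\to R(I/d)=\min R$. Near-minimizers therefore have $A\to0$. The proof of (6) applies unchanged and gives $V\to0$. ∎

## B Proofs of Theorems

Write $w_i=|y_i|^2$ and $S=\operatorname{tr}h(\Sigma)=\sum_i|\hat y_i|^2$. The trace loss expands as

$$P=2\beta\Big(m-2S+\sum_i|\hat y_i|^4\Big). \tag{8}$$

### B.1 Proof of Theorem 1

Put $P_0=2\beta(m-2a)$. Then $P-P_0=2\beta D$, where

$$D=2(a-S)+\sum_i|\hat y_i|^4,\qquad a-S=\sum_j\big(a\lambda_j-h(\lambda_j)\big).$$

Proposition 2 gives $g^2\le a$ and $\frac14h^2\le a\lambda-h\le b\lambda^2$ on $[0,1]$. Therefore

$$\tfrac12\|h(\Sigma)\|_F^2+\sum_i|\hat y_i|^4\ \le\ D\ \le\ 2b\|\Sigma\|_F^2+a^2\sum_iw_i^2 . \tag{9}$$

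**Condition (3).** By (9), $0\le D\le a^2+2b\le3a^2$. Take $p$ uniform. For $Y_k$ we have $\sum_iw_i^2=1/k$ and $\mathbb E\|\Sigma\|_F^2\le1/k+1/m$. Thus

$$\mathbb ED(Y_k)\le\frac{a^2+2b}k+\frac{2b}m\le\frac{5a^2}k . \tag{10}$$

So (3) holds with $\kappa=10\beta a^2$.

**Condition (4).** Let $c$ be a unit vector. Using $s_i^2\le s_i$, Cauchy–Schwarz and (9),

$$S=c^\top h(\Sigma)c+\sum_i|\hat y_i|^2s_i\le\|h(\Sigma)\|_F+\Big(\sigma\sum_i|\hat y_i|^4\Big)^{1/2}\le\sqrt{(2+\sigma)D}.$$

If $S\ge a/2$, this gives $D\ge a^2/(4(2+\sigma))$. If $S<a/2$, then $D\ge a$ by definition. Since $a\ge2$, both cases give

$$D\ge\frac{a^2}{4(a+\sigma)}.$$

So (4) holds with $\theta=1/20$ and $r=a$. The theorem follows from Proposition 1 and $7\sqrt{10}<23$. ∎

### B.2 Proof of Theorem 2

We keep the notation of Appendix B.1. Implied constants may depend on $T$ and the data, but not on $d$. Note that

$$\epsilon\to0,\qquad m\epsilon\to\infty,\qquad m^{-1/2}=o(\epsilon),\qquad 2\beta\omega/m=4\epsilon^2 .$$

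For IterNorm, $g_k=g_{k-1}(3-h_{k-1})/2$. Hence $g\ge1$ and $h(\lambda)\ge\lambda$ on $[0,1]$.

#### B.2.1 An upper bound on the optimal value

Take the sparse encoder with this $\epsilon$ and uniform $p$. Each embedding in a batch is an eigenvector of $\Sigma$, and $g>0$, so the ST preserves its direction. Distinct directions are orthogonal, so $A\le2\cdot2\epsilon$.

For every integer $k\ge0$,

$$\frac1{\max\{k,1\}}\le\frac1{k+1}+\frac3{(k+1)(k+2)}.$$

For binomial $k$, the right side has expectation at most $(m\epsilon)^{-1}+3(m\epsilon)^{-2}$. Use (10) when $k\ge1$ and $D\le\omega$ when $k=0$. In the limit $\eta\to0$, this gives $2\beta\,\mathbb ED\le(4+o(1))\epsilon$. Every near-minimizer therefore satisfies

$$A+2\beta\,\mathbb ED\le(8+o(1))\epsilon . \tag{11}$$

From now on, $F$ is a near-minimizer.

#### B.2.2 Passing from outputs to embeddings

Proposition 2 and $h(\lambda)\ge\lambda$ give $D\ge\frac a2\|\Sigma\|_F^2$. Since $\beta\to\infty$, (11) implies

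$$\mathbb E\|\Sigma\|_F^2=o(\epsilon). \tag{12}$$

For a unit vector $v$ and $y\ne0$, we have $\big|y/|y|-v\big|\le2|y-v|$. Apply this to $y=g(\Sigma)v(\mathbf x_1)/g(0)$. Since $g$ is Lipschitz on $[0,1]$, we get $|u_1-v(\mathbf x_1)|=O(\|\Sigma\|_F)$.

By (11), (12) and the triangle inequality in $L^2$,

$$A_0:=\mathbb E|v(\mathbf x)-v(\mathbf x')|^2=A+o(\epsilon).$$

The gap gives $\operatorname{Var}v\le A_0/(2\gamma)=O(\epsilon)$. The triangle inequality then gives $V=\operatorname{Var}v+o(\epsilon)$.

Put $c=\mathbb Ev/|\mathbb Ev|$. Since $\operatorname{Var}v=1-|\mathbb Ev|^2$, we have

$$|\mathbb Ev-c|=1-|\mathbb Ev|=O(\epsilon),\qquad\mathbb E|v-c|^2=2(1-|\mathbb Ev|)=O(\epsilon). \tag{13}$$

#### B.2.3 A lower bound on alignment

Let $\delta=\epsilon^{1/6}$, $\Omega=\{|\langle v,c\rangle|\le\delta\}$ and $\nu=\pi(\Omega)$. Write $v-c=\phi+\chi$ with $\chi=(v-c)\mathbf 1_\Omega$. Then $\|\chi\|^2=(2+O(\delta))\nu$. By (13), the quantities $\nu$, $\|\phi\|^2$ and $|\mathbb E\phi|$ are all $O(\epsilon)$.

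Normalized indicators of sets whose measure tends to zero converge weakly to zero. Since $K$ is compact, $\|K\mathbf 1_\Omega\|=o(\sqrt\epsilon)$. We also have $|K\chi|\le2K\mathbf 1_\Omega$ pointwise, so $\|K\chi\|=o(\sqrt\epsilon)$.

The supports of $\phi$ and $\chi$ are disjoint. Consequently,

$$\begin{aligned}A_0&=2\langle\phi+\chi,(I-K)(\phi+\chi)\rangle\\&=2\langle\phi,(I-K)\phi\rangle+2\|\chi\|^2+o(\epsilon)\\&\ge2\gamma\|\phi\|^2+4\nu-o(\epsilon).\end{aligned} \tag{14}$$

#### B.2.4 A lower bound on the penalty

By (12), the event $G=\{\|\Sigma\|_F^2\le\epsilon\}$ has probability $1-o(1)$. On $G$,

$$\delta^2\sum_{\mathbf x_i\notin\Omega}w_i\le c^\top\Sigma c\le\sqrt\epsilon=\delta^3 .$$

Let $k$ be the number of samples in $\Omega$. On $G$ they carry at least $1-\delta$ of the trace. Hence $k\ge1$ and

$$\|\Sigma\|_F^2=\|Y^\top Y\|_F^2\ge\sum_iw_i^2\ge(1-\delta)^2/k .$$

On $G$, all eigenvalues are at most $\sqrt\epsilon$. Proposition 2 then gives, uniformly on $G$,

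$$a-S\ge(1-o(1))\,b\|\Sigma\|_F^2,\qquad|\hat y_i|^2\ge(1-o(1))\,aw_i .$$

So $D\ge(1-o(1))\omega/k$ on $G$. Cauchy–Schwarz gives $\Pr(G)^2\le\mathbb E[\mathbf 1_G/k]\,\mathbb Ek$, and $\mathbb Ek=m\nu$. Therefore

$$2\beta\,\mathbb ED\ge(4-o(1))\,\epsilon^2/\nu . \tag{15}$$

#### B.2.5 Combining the bounds

From (11), (14) and (15),

$$\frac{2\gamma\|\phi\|^2}\epsilon+\frac{4\nu}\epsilon+(4-o(1))\frac\epsilon\nu\le8+o(1).$$

The function $z+1/z$ has its unique minimum $2$ at $z=1$. So $\nu/\epsilon\to1$ and $\|\phi\|^2=o(\epsilon)$. By (13),

$$V=\|\phi\|^2+\|\chi\|^2+o(\epsilon)=(2+o(1))\epsilon .$$

This proves statements 1 and 2. Finally, $k$ is binomial with mean $m\nu\to\infty$, so $k/(m\epsilon)\to1$ in probability. Together with the trace bound on $G$, this proves statement 3. ∎

### B.3 Proof of Theorem 3

Markov's inequality states that $\max_{[0,1]}|f'|\le2n^2\max_{[0,1]}|f|$ for every polynomial $f$ of degree at most $n$. Apply it to $h-\frac12$ and then to $h'$. On $[0,1]$ we obtain

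$$|h'|\le n^2,\qquad|h''|\le2n^4 .$$

Since $h(0)=0$, we also have $g^2\le n^2$.

Let $p$ maximize $\sum_{j=1}^mh(p_j)$ over probability vectors, and call the maximum $S^*$. As $\Sigma$ has rank at most $m$, we have $0\le S\le S^*\le n^2$. Put $P_0=2\beta(m-2S^*)$. By (8),

$$0\le P-P_0\le2\beta\Big(2(S^*-S)+n^4\sum_iw_i^2\Big)\le6\beta n^4 .$$

For $Y_k$, the nonzero eigenvalues of $\Sigma$ are the nonzero empirical frequencies $\hat p_j$. Each $\hat p_j$ has mean $p_j$ and variance at most $p_j/k$. Taylor's theorem gives

$$\mathbb Eh(\hat p_j)\ge h(p_j)-n^4p_j/k .$$

Summing over $j$ yields $\mathbb E(S^*-S)\le n^4/k$. Also $\sum_iw_i^2=1/k$. So (3) holds with $\kappa=6\beta n^4$. The theorem follows from Proposition 1(i) and $7\sqrt6<18$. ∎

### B.4 Proof of Theorem 4

#### B.4.1 The bound for every penalty

Let $\Sigma^*=\sum_{j=1}^mp_je_je_j^\top$ minimize $R$ on the compact set in the statement, and put $P_0=R(\Sigma^*)$. For every integer $k\ge1$, including $k>m$, the matrix $\Sigma_k=\frac1k\sum_{i\le k}\xi_i\xi_i^\top$ lies in that set.

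Expand a monomial of degree $\ell$ in the entries of $\Sigma_k$, and group the terms according to which sample indices coincide. In expectation, a pattern with $s$ distinct indices contributes

$$\frac{k(k-1)\cdots(k-s+1)}{k^\ell}$$

times a constant independent of $k$. This is a polynomial in $1/k$ of degree at most $\ell$. At $1/k=0$ only the pattern with $s=\ell$ survives, and it gives the value of the monomial at $\Sigma^*$.

Hence $\mathbb ER(\Sigma_k)=f(1/k)$ for a polynomial $f$ of degree at most $n$ with $f(0)=P_0$. By Proposition 3, (3) holds with $\kappa=4Bn^3$. Proposition 1(i) proves part (i).

#### B.4.2 The matching penalty

Let $t=3^T\ge3$ and define $R$ by (5). The polynomial $q(\lambda)=1-h_T(\lambda)/(t^2\lambda)$ has degree $t-1$. Proposition 2, with $a=t^2$, gives on $[0,1]$

$$\tfrac15\min\{1,t^2\lambda\}\le\frac{t^2\lambda}{4+t^2\lambda}\le q(\lambda)\le\min\{1,t^2\lambda\}. \tag{16}$$

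The right side of (5) is a symmetric polynomial of degree at most $2t-1$ in the eigenvalues. Expressing it through the power sums $\operatorname{tr}\Sigma^j$ shows that it is a polynomial of degree at most $2t-1$ in the entries of $\Sigma$.

Draw $t$ independent indices with probabilities $\lambda_j$, and let $W$ be the total mass of the distinct indices drawn. Then $R=B\,\mathbb Eq(W)$, so $0\le R\le B$.

**Condition (3).** Since $\mathbb EW\le t\|\Sigma\|_F^2$, (16) gives $R\le Bt^3\|\Sigma\|_F^2$. With uniform $p$, (3) holds for $P_0=0$ and $\kappa=2Bt^3$.

**Condition (4).** Here $g=1$, so $u_i=y_i/|y_i|$. Fix a batch and a unit vector $c$, and put $N=t^3+2\sigma$.

At most $2\sigma$ samples have $s_i>1/2$. Together with $c$, they span a subspace of dimension at most $N$. Every $y_i$ keeps at least half of its squared norm when projected onto this subspace. Hence the largest $\min\{d,\lfloor N\rfloor\}$ eigenvalues of $\Sigma$ sum to at least $1/2$. Call an index $j$ *heavy* if $\lambda_j\ge1/(4N)$. The heavy indices then have total mass at least $1/4$.

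Reveal the $t$ draws in order. Call a draw a *success* if the mass collected before it is at least $t^{-2}$, or if it is a new heavy index. Each draw succeeds with conditional probability at least $\frac14-\frac19>\frac18$. The number $X$ of successes thus has $\mathbb EX\ge t/8$. Moreover,

$$\min\{W,t^{-2}\}\ge\frac X{4N}.$$

If $W\ge t^{-2}$, this follows from $X\le t$ and $N\ge t^3$. Otherwise every success was a new heavy index, and each added at least $1/(4N)$ to $W$. By (16),

$$R\ge\frac B5\,t^2\cdot\frac t{32N}\ge\frac\kappa{640\,(t^3+\sigma)}.$$

So (4) holds with $\theta=1/640$ and $r=t^3$. Proposition 1(ii) gives

$$V\ge\frac1{8960}\min\Big\{1,\sqrt{\frac{Bt^3}m}\Big\}-\frac{t^3}m . \tag{17}$$

**Choice of $t$.** Let $t$ be the largest power of three with $2t-1\le n$ and $t^3\le10^{-9}m$. We have $t\ge3$ when $n\ge5$ and $m\ge m_0=27\cdot10^9$. Since $B\ge1$,

$$\frac{t^3}m\le10^{-4.5}\min\Big\{1,\sqrt{\frac{Bt^3}m}\Big\},$$

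which is less than half of the first term in (17).

By maximality, either $t>n/6$ or $t^3>m/m_0$. In both cases, $\min\{1,\sqrt{Bt^3/m}\}$ is at least an absolute constant times $\min\{1,\sqrt{Bn^3/m}\}$. This proves part (ii). ∎
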